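# LINEAR PROGRAMS FOR DENSE MULTIPLE-ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The multiple-assignment problem of Walkup and MacLaren can be written as a transportation program, with one inequality for each pair consisting of a man and a task for which he qualifies. We ask how few inequalities suffice when any linear program is allowed whose constraints depend only on the qualifications, and each man has an idle task of his own.

Let there be $n$ men and $n$ tasks, each pair qualified independently with probability $p$, where $n^{-1/15}\le p\le 1/2$. With probability tending to 1, the answer is $n/p^2$ to within a factor $O(\log^6 n)$. The transportation program has about $pn^2$ inequalities. In particular, almost every square qualification matrix has a program of nearly linear size. The same bounds hold for stable set polytopes of random bipartite graphs.

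## §1. INTRODUCTION

Walkup and MacLaren [10] assign men to tasks so as to maximize a sum of concave outputs. They end by comparing their algorithm with Manne's transportation program [8], and judge the program uncompetitive. This leaves the question of whether some other linear program is much smaller than Manne's.

The question is closely tied to the size of linear programs for stable sets in bipartite graphs. For graphs on $n$ vertices, Aprile, Faenza, Fiorini, Huynh and Macchia [1], building on [3], prove an upper bound $O(n^2/\log n)$. They also prove a lower bound $\Omega(n\log n)$ for incidence graphs of projective planes. We know of no better published upper bound even for almost all graphs. Hrubeš and Talebanfard [6] ask whether the exponent 2 can be lowered, and give a relaxation of linear size which is the simplest case of the system used below.

In §2 we define the size of a program. In §3 we construct, for any $n\times m$ qualification matrix without a $k\times k$ block of zeros, a program of size $(m+n)k^2$ times logarithmic factors. In §4 we show that for random square matrices of density $p$, $n^{-1/15}\le p\le1/2$, with individual idle tasks, this construction is optimal up to logarithmic factors. Over this range, therefore, more qualifications permit smaller programs. In §5 we treat three examples and show that the rectangle covering method of [1] cannot give our lower bound.

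## §2. DEFINITIONS AND PRELIMINARIES

As in [10], a *qualification matrix* $Q$ is an $n\times m$ (0,1)-matrix without zero columns. The pair $(i,j)$ is *qualified* if $q_{ij}=1$, meaning that man $j$ qualifies for task $i$. An *assignment* sends each man to a task for which he qualifies. The *load* $r_i$ is the number of men sent to task $i$, and the problem is to maximize $\sum_i f_i(r_i)$ for given concave functions $f_i$.

For a set $A$ of tasks, $N(A)$ is the set of men who qualify for some task of $A$. For a set $B$ of men, $N(B)$ is defined symmetrically. We write $r(A)=\sum_{i\in A}r_i$, and $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement.

THE AUGMENTED MATRIX, $Q^+$. This is $Q$ with an $m\times m$ identity matrix placed below it, so that each man has an idle task of his own. Suitable outputs for these tasks withdraw any chosen men. Thus $Q^+$ includes the problems for initial segments of the men which are solved in [10].

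THE LOAD POLYTOPE, $P(Q)$. This is the convex hull of the load vectors of all assignments. It is a face of $P(Q^+)$.

THE SIZE, $\mathrm{xc}(P)$. A *program* for a polytope $P$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $P$. Its *size* is the number of inequalities. The least size is the extension complexity $\mathrm{xc}(P)$.

A system gives the correct maximum of $\sum c_ir_i$ for every $c$ exactly when it is a program for the load polytope. It then handles concave outputs with one further inequality for each linear piece. Manne's constraints form a program whose size is the number of ones in the matrix.

We use coordinates $(r,s)$ for $P(Q^+)$, where $r$ lists the loads of the original tasks and $1-s_j$ is the load of the idle task of man $j$. The points of $P(Q^+)$ are then the row and column sums of the nonnegative matrices $X$ which vanish outside the qualified pairs and have column sums at most 1. By the supply-demand theorem [4, Chapter II], they are the solutions of

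$$r\ge0,\qquad 0\le s\le 1,\qquad \textstyle\sum_i r_i=\sum_j s_j, \tag{1}$$

$$r(A)\le s(N(A))\qquad\text{for every set } A \text{ of tasks.} \tag{2}$$

THE SLACK MATRIX, $M$. This has a row for each qualified pair $(i,j)$, a column for each set $A$ of tasks, and entries

$$M_{(i,j),A}=[j\in N(A)]-[i\in A]=[j\in N(A)]\,[i\notin A].$$

Its nonnegative rank $\rho(Q)$ is the least number of nonnegative vectors, called *generators*, such that every column is a nonnegative combination of them.

We use three known results.

- *Yannakakis's theorem* ([11], [3, Theorem 2.6]). Let a polytope $P$ of positive dimension be described by a finite system of inequalities, and also as the convex hull of a finite set of points. Then $\mathrm{xc}(P)$ is the nonnegative rank of the matrix of slacks of these inequalities at these points.
- *The zero-pattern bound* [9]. Given $h$ polynomials of degree at most $d$ in $v$ variables, there are at most $\binom{hd+v}{v}\le(hd+1)^v$ possibilities for the set of polynomials which vanish at a point.
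- *Chernoff's bounds.* In particular, if $Y$ is a sum of independent variables with values in $[0,1]$, then

$$\Pr(Y\ge y)\le 2^{-y}\qquad\text{whenever } y\ge 6\,\mathbb E Y. \tag{3}$$

LEMMA 1. $\rho(Q)\le \mathrm{xc}(P(Q^+))$.

Proof. Assign man $j$ to task $i$ and leave the others idle. The slack in (2) is then $M_{(i,j),A}$. Hence $M$ is, up to transposition, a submatrix of a slack matrix of $P(Q^+)$. ∎

## §3. THE PROGRAM

The program records how much each man works in each of a few classes of tasks, rather than on each task. The classes come from the two-level hashing of Fredman, Komlós and Szemerédi [5]. Hash families were used to build small programs for other polytopes in [7].

LEMMA 2. There is a family $\mathcal C$ of $O(k^2\log^3(2k)\log(2n))$ subsets of $\{1,\dots,n\}$ with the following property. For each $A$ with $|A|\le k$, the set $\{1,\dots,n\}$ can be partitioned into members of $\mathcal C$, each containing at most one element of $A$.

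Proof. Let $\ell=6+\lceil\log_2k\rceil$. Choose independent random functions on $\{1,\dots,n\}$: one function $h_0$ with $k$ values, and functions $h_1,\dots,h_\ell$ with $\ell^2$ values each. Form the $k\ell^3$ sets

$$\{i: h_0(i)=x,\ h_t(i)=y\}.$$

Fix $A$. By (3), the probability that some fiber of $h_0$ contains more than $\ell$ elements of $A$ is at most $k2^{-\ell}$. Each $h_t$ is injective on a given set of at most $\ell$ elements with probability at least $1/2$. Thus, with probability at least $1-2k2^{-\ell}>1/2$, every fiber of $h_0$ has some $h_t$ which separates its elements of $A$. Dividing each fiber by that $h_t$ gives the required partition.

There are at most $(n+1)^k$ sets $A$. Therefore $\lfloor k\log_2(n+1)\rfloor+1$ independent repetitions serve them all with positive probability. ∎

THEOREM 1. If the $n\times m$ qualification matrix $Q$ has no $k\times k$ submatrix of zeros, then $P(Q^+)$ and $P(Q)$ have programs of size

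$$O\big((m+n)\,k^2\log^3(2k)\log(m+n)\big).$$

Proof. Take the family $\mathcal C$ of Lemma 2 on the tasks. Introduce a variable $y_{jC}\ge0$ for each man $j$ and each $C\in\mathcal C$. Impose (1), together with

$$\sum_{C\in\pi}y_{jC}=s_j \tag{4}$$

for each man $j$ and each partition $\pi$ of the tasks into members of $\mathcal C$, and

$$r_a\le\sum_{j\in N(a)}y_{jC}\qquad\text{for } a\in C\in\mathcal C. \tag{5}$$

Impose also a second system of the same form, with new auxiliary variables, in which men and tasks exchange roles, as do $r$ and $s$. The number of inequalities is as stated. Of the equations, a maximal independent subset suffices.

A point of $P(Q^+)$ arising from a matrix $X$ satisfies the first system with $y_{jC}=\sum_{i\in C}x_{ij}$. It satisfies the second by symmetry.

Conversely, take any solution and any set $A$ of tasks. We verify (2). If $|A|\le k$, choose a partition $\pi$ as in Lemma 2, and let $C(a)$ be the class containing $a$. The classes $C(a)$, $a\in A$, are distinct, so

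$$r(A)\le\sum_{a\in A}\sum_{j\in N(a)}y_{jC(a)}\le\sum_{j\in N(A)}\sum_{C\in\pi}y_{jC}=s(N(A)).$$

If $|A|>k$, the set $B$ of men outside $N(A)$ has fewer than $k$ members. The second system gives $s(B)\le r(N(B))$. Since $N(B)$ is disjoint from $A$, (1) gives

$$r(A)\le\textstyle\sum_i r_i-r(N(B))\le\sum_j s_j-s(B)=s(N(A)).$$

This proves the result for $P(Q^+)$. For $P(Q)$, add the equations $s_j=1$. ∎

## §4. THE LOWER BOUND

In this section $m=n$, and the entries of $Q$ are independently 1 with probability $p$, where $n^{-1/15}\le p\le1/2$. Put $\lambda=\lceil10\log_2n\rceil$. We take $n$ large, and all estimates are uniform in $p$.

We shall show that too small a set of generators yields a test which recognizes a fixed fraction of the qualified pairs. The test can be described in $o(pn^2)$ bits, which is too few for a random matrix.

LEMMA 3. With probability tending to 1, $Q$ has the following properties.

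(a) No row is zero. For $1\le b\le6$, any $b$ distinct men have between $p^bn/2$ and $2p^bn$ tasks for which all of them qualify.

(b) For all sets $U$ of tasks and $V$ of men, the number of qualified pairs in $U\times V$ is at most $\lambda(|U|+|V|)+8p|U||V|$.

Proof. Since $p^6n\ge n^{3/5}$, (a) follows from Chernoff's bounds. By (3), (b) fails with probability at most $\sum_{u,v\ge1}n^{u+v}2^{-\lambda(u+v)}=o(1)$. ∎

In the following definitions and in Lemmas 4 and 5, suppose that $Q$ satisfies (a) and (b), and that $M$ has generators $g_1,\dots,g_\rho$, where

$$p\le\lambda^{-3},\qquad \rho\le np^{-2}\lambda^{-6}. \tag{6}$$

Let $U_t$ and $V_t$ be the sets of tasks and of men occurring in the pairs on which $g_t$ is positive. If $g_t$ has a positive coefficient in column $A$, then

$$U_t\cap A=\emptyset,\qquad V_t\subseteq N(A). \tag{7}$$

NARROW GENERATORS. Put $w=\lambda^4$ and $K=2(p\lambda)^{-2}$. Call $t$ *narrow* if $|V_t|<w$, and *wide* otherwise. A man is *regular* if he belongs to $V_t$ for at most $K$ narrow $t$. Since $\rho w\le Kn/2$, at least $n/2$ men are regular.

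WITNESSES. A task *owns* a set $F$ of $w$ men if at least $10\lambda$ of them qualify for it. If $F$ has $u$ owners, then (b) and $pw\le\lambda$ give

$$10\lambda u\le\lambda(u+w)+8\lambda u.$$

Thus $F$ has at most $w$ owners.

For each wide $t$, fix $F_t\subseteq V_t$ of size $w$. For each task $i$ define $F(t,i)$ as follows.

- If $i$ does not own $F_t$, let $F(t,i)=F_t$.
- If $i$ owns $F_t$ and $|V_t\setminus N(i)|\ge w$, let $F(t,i)$ consist of any $w$ men of $V_t\setminus N(i)$.
- Otherwise leave $F(t,i)$ undefined, and call the pairs $(i,j)$ with $j\in V_t\setminus N(i)$ *exceptional*.

Task $i$ never owns $F(t,i)$. There are at most $\rho w^2$ exceptional pairs, and none is qualified. The sets $F_t$ and $F(t,i)$ are the *witnesses* of $t$; each $t$ has at most $w+1$ of them.

THE TEST. Fix a set $T$ of tasks. Let $W$ be the set of wide $t$ having a witness which is owned by a member of $T$. For a man $j$, let $g_t^j$ be the vector $(g_t(a,j))_{a\in N(j)}$. In the same space, let $\mathbf 1$ be the all-one vector and $e_a$ the unit vectors.

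A pair $(i,j)$, qualified or not, *passes* if $j$ is regular and there is a nonempty $J\subseteq T\cap N(j)$, with $|J|\le1/p$, satisfying two conditions:

(8) $\;|F(t,i)\setminus N(J)|\ge10\lambda$ for each wide $t\notin W$ for which $F(t,i)$ is defined.

(9) $\;\mathbf 1-\sum_{a\in J}e_a$ is not in the linear span of the following vectors: the $g_t^j$ with $t$ narrow which vanish on $J$, and the $g_t^j$ with $t\in W$ and $i\notin U_t$.

LEMMA 4. A pair which passes and is not exceptional is qualified.

Proof. Suppose $(i,j)$ passes by means of $J$, and is neither exceptional nor qualified. Put $A=J\cup\{i\}$. On the rows belonging to man $j$, column $A$ of $M$ equals $\mathbf 1-\sum_{a\in J}e_a$.

Consider a generator with a positive coefficient in this column and with $j\in V_t$. If $t$ is narrow or belongs to $W$, then (7) shows that $g_t^j$ is among the vectors in (9).

Otherwise $t$ is wide and outside $W$. Since $j\in V_t\setminus N(i)$ and the pair is not exceptional, $F(t,i)$ is defined. By (7),

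$$F(t,i)\setminus N(J)\subseteq N(i).$$

By (8), task $i$ then owns $F(t,i)$, which is impossible.

Hence all generators contributing to these rows appear in (9), a contradiction. ∎

The next lemma is the source of the exponent 2. Its underlying idea, familiar from superimposed codes [2], is that about $\sqrt K$ other elements can meet all those among $K$ given sets which contain a typical element. Here they must also be chosen to satisfy (8).

LEMMA 5. The set $T$ can be chosen so that $|T|\le2\lambda^9p^{-4}$, $|W|\le\lambda^{12}p^{-6}$, and at least $pn^2/16$ qualified pairs pass.

Proof. *Step 1: cells.* Fix a regular man $j$. The supports of his nonzero vectors $g_t^j$ with $t$ narrow form a list of at most $K$ subsets of $N(j)$. We call these his *supports*.

Partition each support by the following rule. If some man $z$ qualifies for at least $|S|/\lambda$, but not all, of the tasks in a current part $S$, replace $S$ by $S\cap N(z)$ and $S\setminus N(z)$. Discard a part as soon as its formation has involved five intersections. When no further division is possible, discard also the parts of size less than $p^3n/\lambda^9$. The remaining parts are *cells*.

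The formation of a part involves at most $\lambda\ln n\le\lambda^2$ differences, so each support produces $O(\lambda^{10})$ parts. A part discarded after five intersections consists of tasks common to $j$ and five other distinct men. By (a), it has at most $2p^6n$ members. The number of tasks in all the discarded parts belonging to $j$ is therefore at most

$$K\cdot O(\lambda^{10})\cdot(2p^6n+p^3n/\lambda^9)=O(pn/\lambda),$$

where we used $p\le\lambda^{-3}$.

Put $\sigma=p\lambda^{3/2}$, and call a support *small* if it has fewer than $\sigma|N(j)|$ members. A qualified pair $(i,j)$ with $j$ regular is *good* if $i$ lies in none of these discarded parts and in at most $4K\sigma$ of the small supports of $j$. The second requirement excludes at most a quarter of $N(j)$. Hence at least half of $N(j)$ gives good pairs, and there are at least $pn^2/8$ good pairs in all.

*Step 2: protected men.* For a cell $S$ and a man $z$, let $\theta_S(z)=|S\cap N(z)|/|S|$. This number is either 1 or less than $1/\lambda$. Put

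$$Z(S)=\{z:18p<\theta_S(z)<1\}.$$

Since $\lambda/|S|\le p$, property (b) gives

$$\sum_{z\in Z(S)}\theta_S(z)\le\lambda+9p|Z(S)|\le\lambda+\tfrac12\sum_{z\in Z(S)}\theta_S(z).$$

The sum is therefore at most $2\lambda$.

Form a set $H$ by taking each man independently with probability $1/(24\lambda)$. Apply (3) to $\lambda\sum_{z\in H\cap Z(S)}\theta_S(z)$, whose mean is at most $\lambda/12$. Except with probability $2^{-\lambda/2}\le n^{-5}$,

$$\sum_{z\in H\cap Z(S)}\theta_S(z)\le\tfrac12. \tag{10}$$

Also, for a given witness $F$, we have $|F\cap H|\ge\lambda^3/48$ except with probability $e^{-\Omega(\lambda^3)}$. There are at most $n^2$ cells and at most $n^2$ witnesses. Fix an $H$ for which all these conclusions hold.

For each cell put $S'=S\setminus N(H\cap Z(S))$. By (10), $|S'|\ge|S|/2$. If $i\in S$ and $a$ is uniform in $S'$, then

$$\Pr(z\in N(a))\le36p\qquad\text{for every } z\in H\setminus N(i). \tag{11}$$

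Indeed, such a $z$ has $\theta_S(z)<1$. Either $z\in Z(S)$ and the probability is zero, or $\theta_S(z)\le18p$. By (a), inequality (11) also holds if $(i,j)$ is qualified and $a$ is uniform in $N(j)$.

*Step 3: the set $J$.* Fix a good pair $(i,j)$. Make the following independent uniform draws:

- $\lceil\lambda/\sigma\rceil$ draws from $N(j)$;
- for each small support of $j$ containing $i$, one draw from $S'$, where $S$ is the cell of that support which contains $i$.

There are at most $10/(p\sqrt\lambda)$ draws, each from a set of at least $p^3n/(2\lambda^9)$ tasks. Let $J$ be the set of tasks drawn. Then $i\notin J$ with probability $1-o(1)$. A support which is not small is missed with probability at most $e^{-\lambda}$. Thus, with probability $1-o(1)$, $J$ meets every support of $j$ which contains $i$.

For each wide $t$ with $F(t,i)$ defined, put

$$F'=(F(t,i)\cap H)\setminus N(i),\qquad Y=\sum_{\text{draws }a}\min(10\lambda,\ |F'\cap N(a)|).$$

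Since $i$ does not own $F(t,i)$, we have $|F'|\ge\lambda^3/50$. By (11), $\mathbb EY\le360|F'|/\sqrt\lambda\le|F'|/12$. Applying (3) to $Y/(10\lambda)$ gives

$$\Pr(Y\ge|F'|/2)\le2^{-\lambda^2/1000}.$$

With probability $1-o(1)$, therefore, $Y<|F'|/2$ for all these $t$.

Suppose all the above events occur, and let $T$ be any set containing $J$. If $t\notin W$, no member of $J$ owns $F(t,i)$, so the minimum in the definition of $Y$ has no effect. At least $|F'|/2\ge10\lambda$ men of $F(t,i)$ then lie outside $N(J)$, which is (8).

Every spanning vector in (9) has coordinate $i$ equal to zero. For narrow $t$ this is because $J$ meets every support containing $i$. But coordinate $i$ of $\mathbf 1-\sum_{a\in J}e_a$ is 1. Hence (9) holds, and $(i,j)$ passes.

*Step 4: the set $T$.* Take an infinite sequence of independent uniform tasks, and let $T$ consist of its first $\lceil\lambda^9p^{-4}\rceil$ terms. For a given good pair, make the draws of Step 3 by scanning the sequence, each draw being the next term which lies in the required set. These draws are independent and uniform.

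The expected number of terms scanned is at most $20\lambda^{17/2}p^{-4}$, so $J\subseteq T$ with probability $1-o(1)$. Each good pair therefore passes with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of them pass.

Finally, the witnesses of a wide $t$ have at most $w(w+1)$ owners in all. Thus

$$\mathbb E|W|\le\rho\,w(w+1)\cdot2\lambda^9p^{-4}/n\le4\lambda^{11}p^{-6},$$

and the bound on $|W|$ also holds with probability $1-o(1)$. ∎

THEOREM 2. Let $Q$ be a random $n\times n$ matrix with entries independently 1 with probability $p$, where $n^{-1/15}\le p\le1/2$. There are absolute constants $c,C>0$ such that, with probability tending to 1,

$$\frac{c\,n}{p^2\log^6n}\ \le\ \rho(Q)\ \le\ \mathrm{xc}(P(Q^+))\ \le\ \frac{C\,n\log^6n}{p^2}.$$

Proof. For $k=\lceil3p^{-1}\ln n\rceil$, the probability of a $k\times k$ zero submatrix is at most $n^{2k}e^{-pk^2}\le n^{-k}$. The last inequality follows from Theorem 1. The middle one is Lemma 1.

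For the first, we may suppose that (a) and (b) hold. The column of $M$ indexed by all tasks except $i$ is then the indicator of the rows belonging to task $i$. Hence $\rho(Q)\ge n$, which settles the case $p>\lambda^{-3}$. It remains to show that (a), (b) and (6) hold together with probability $o(1)$.

When they hold, choose $T$ by Lemma 5, and let $\Pi$ be the set of pairs which pass and are not exceptional. By Lemmas 4 and 5, $\Pi$ has at least $pn^2/16$ members, all qualified. We count the sets $\Pi$ which can arise, over all matrices and all choices of generators.

Put $D=\lceil2\lambda^{12}p^{-6}\rceil$. Make a *record* consisting of:

- the set $T$, and $N(a)$ for each $a\in T$;
- the set $W$, and $U_t$ for each $t\in W$;
- each set $F_t$, its owners $i$, and their sets $F(t,i)$ where defined;
- the exceptional pairs and the regular men;
- for each regular man, the intersections of his supports with $T$.

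The record takes

$$O\big(n|T|+n|W|+\rho w^2\lambda+nK|T|\big)=O(nD^2)$$

bits. It determines everything in the test except the answers to the span questions (9).

Fix a record and a regular man $j$. His questions involve the nonzero $g_t^j$ with $t$ narrow, the $g_t^j$ with $t\in W$, the $e_a$ with $a\in T\cap N(j)$, and $\mathbf 1$. These are at most $D$ vectors. Regard their inner products as at most $D^2$ real variables.

Each question asks whether two Gram matrices, of order at most $D$, have different ranks. Their entries are linear forms in the variables, and the record determines these forms. The rank of a Gram matrix is the largest $b$ for which the sum of its principal $b\times b$ minors is nonzero. Each answer is therefore determined by the zero pattern of at most $2D$ polynomials of degree at most $D$.

There are at most $n(n+1)^{1/p}$ questions $(i,J)$. By the zero-pattern bound, the number of possible lists of answers for man $j$ is $2^{O(D^2\lambda/p)}$. Multiplying over the men and summing over the records, we find that $\Pi$ belongs to a family, depending only on $n$ and $p$, of size

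$$2^{O(nD^2\lambda/p)}=2^{O(n\lambda^{25}p^{-13})}=2^{o(pn^2)}.$$

The last step uses $p^{-14}\le n^{14/15}$.

A fixed set of at least $pn^2/16$ pairs consists entirely of qualified pairs with probability at most $2^{-pn^2/16}$. Summing over the family proves the theorem. ∎

## §5. THREE EXAMPLES

Consider first the matrices covered by Theorem 1. Taking $p=1/2$ shows that almost every $n\times n$ qualification matrix has a program of size

$$O\big(n\log^3n\,(\log\log n)^3\big),$$

whereas Manne's has about $n^2/2$ inequalities. The saving is in inequalities and variables. The constraints (5) are dense, and we make no claim about running time.

The factor $k^2$ in Theorem 1 cannot be replaced by a smaller power. Given an integer $k$ with $6\ln n\le k\le n^{1/15}$, take $p=3k^{-1}\ln n$. The proof of Theorem 2 supplies matrices without a $k\times k$ zero submatrix for which

$$\mathrm{xc}(P(Q^+))=\Omega(nk^2/\log^8n).$$

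Consider next the priority problem of [10, §4] for $Q^+$, with a quota of one man for each task. The load vectors which respect the quotas are the vertices of the base polytope of a transversal matroid. By the integrality of transportation programs, this polytope is obtained from $P(Q^+)$ by adding the $n$ inequalities $r_i\le1$. It also contains every point used in Lemma 1. Theorems 1 and 2 therefore hold with this polytope in place of $P(Q^+)$.

Our last example is the stable set polytope of the bipartite graph $G$ whose edges are the qualified pairs. It is defined by $0\le x\le1$ and $x_i+x_j\le1$ for each edge. A stable set consists of a set $A$ of tasks and a set $B$ of men disjoint from $N(A)$. At this set, the inequality for the edge $(i,j)$ has slack

$$M_{(i,j),A}+[\,j\notin N(A)\cup B\,].$$

The second term vanishes when $B$ is as large as possible, and in general it requires at most $m$ more generators. Hence

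$$\rho(Q)\le\mathrm{xc}(\mathrm{STAB}(G))\le\rho(Q)+O(m+n),$$

and both theorems hold for $\mathrm{STAB}(G)$.

The lower bound in [1] is a bound on the number of *rectangles*, that is, all-one submatrices, needed to cover the ones of the matrix of edge slacks. The next result shows that in the range of Theorem 2 this method can give no more than $np^{-4/3}$ times logarithmic factors.

THEOREM 3. If the $n\times n$ qualification matrix $Q$ has no $k\times k$ zero submatrix, where $2\le k\le n$, then the ones of $M$ can be covered by $O(nk^{4/3}\log n)$ rectangles.

Proof. Put $b=\lceil k^{2/3}\rceil$. Consider first an entry $M_{(i,j),A}=1$ with $|A|<k$.

Suppose $|A\cap N(j)|\le b$. A random set of tasks of density $1/(b+1)$ contains a given task and avoids $b$ given others with probability at least $1/(e(b+1))$. Hence some family of $O(b^2\log n)$ sets meets all such requirements. For each set $C$ in this family and each man $j$, take the rows $(i,j)$ with $i\in C$, and the columns $A$ with $j\in N(A)$ and $A\cap N(j)\cap C=\emptyset$. These rectangles cover the entries in question.

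Suppose instead $|A\cap N(j)|>b$. Give each task $a$ its own family of $\lceil C_0k^{4/3}\log n\rceil$ independent random sets $U$ of density $1/k$. For each of them, take the rows with $i\in U$ and $j\in N(a)$, and the columns with $a\in A$ and $A\cap U=\emptyset$. Each rectangle belonging to a task of $A\cap N(j)$ covers the given entry with probability at least $1/(ek)$. The entry is therefore missed with probability at most $\exp(-C_0k\log n/e)$. There are at most $(n+1)^{k+2}$ such entries, so a large constant $C_0$ suffices.

If $|A|\ge k$, the set $B$ of men outside $N(A)$ has fewer than $k$ members, and

$$M_{(i,j),A}=[i\in N(B)]\,[j\notin B]+[\,i\notin A\cup N(B)\,].$$

The first term is covered by the same construction with men and tasks exchanged. The second is covered by $n$ rectangles. ∎

The program of §3 remains polynomially smaller than Manne's for random matrices with $p\ge n^{-1/3+\varepsilon}$, for any fixed $\varepsilon>0$. We have proved it nearly optimal only for $p\ge n^{-1/15}$, and only in the presence of individual idle tasks. Whether $n/p^2$ remains the correct order down to $p=n^{-1/3}$ is left open.

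## REFERENCES

[1] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia, "Extension complexity of stable set polytopes of bipartite graphs," Graph-Theoretic Concepts in Computer Science (2017), pp. 75-87.

[2] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," Problemy Peredachi Informatsii, 18, no. 3 (1982), pp. 7-13.

[3] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," Discrete Mathematics, 313 (2013), pp. 67-83. Theorem numbering follows arXiv:1111.0444.

[4] L. R. Ford, Jr. and D. R. Fulkerson, Flows in Networks, Princeton (1962).

[5] M. L. Fredman, J. Komlós and E. Szemerédi, "Storing a sparse table with O(1) worst case access time," Journal of the ACM, 31 (1984), pp. 538-544.

[6] P. Hrubeš and N. Talebanfard, "On the extension complexity of polytopes separating subsets of the Boolean cube," arXiv:2105.11996 (2021).

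[7] V. Kaibel, K. Pashkovich and D. O. Theis, "Symmetry matters for sizes of extended formulations," SIAM Journal on Discrete Mathematics, 26 (2012), pp. 1361-1382.

[8] A. S. Manne, "A target-assignment problem," Operations Research, 6 (1958), pp. 346-351.

[9] L. Rónyai, L. Babai and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," Journal of the American Mathematical Society, 14 (2001), pp. 717-735.

[10] D. W. Walkup and M. D. MacLaren, "A multiple-assignment problem," Mathematical Note No. 347, Boeing Scientific Research Laboratories (1964).

[11] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," Journal of Computer and System Sciences, 43 (1991), pp. 441-466.
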